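\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Sharp Bounds for Vote Delegation\\ with Unknown Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Gersbach, Mamageishvili and Schneider, in which every agent holds one vote, voters independently prefer one of two alternatives with probability $p>\frac12$, and delegators pass their votes to uniformly chosen voters. Such delegation is known to hurt the ex-ante majority. We determine by how much. For any distribution of the number of voters and any number of delegators, the majority keeps at least five sixths of its advantage over a coin toss, and its winning probability falls by at most $\sqrt3/36\approx0.048$. Both constants are optimal. With exactly $n\ge3$ voters, the most harmful number of delegators is $n-2$, whatever $p$ is. We also settle the two conjectures of these authors. Capped delegation is always at least as good for the majority as free delegation, as they conjectured. Contrary to their second conjecture, with a Poisson number of voters the winning probability under free delegation never becomes monotone in the number of delegators.
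\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

\subsection{Motivation and Results}

Many blockchains and online platforms let members hand their votes to someone else instead of abstaining. When participants are pseudonymous, a member who does so cannot tell how the recipient will vote. \cite{GMS} model this situation as uniformly random delegation. Their main theorem states that, compared to abstention, delegation lowers the winning probability of the alternative that is more popular ex ante.

That theorem gives the direction of the effect. A community deciding whether to allow delegation also needs to know how large the effect can be, when it is largest, and whether a cap on the votes per person reduces it. We answer these questions in the same model. In particular, every agent starts with one vote, preferences are independent, and ties are broken by a fair coin.

We obtain four results. First, let $P(p)$ and $P(p,m)$ be the winning probabilities of the ex-ante majority without delegation and with $m$ delegators, when each voter supports it with probability $p>\frac12$. We show that
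\[
0\le P(p)-P(p,m)\le\min\Big\{\frac16\Big(P(p)-\frac12\Big),\ \frac{\sqrt3}{36}\Big\}
\]
for every distribution of the number of voters. Neither constant can be improved. The bound with the constant $\frac16$ remains valid if voters have different probabilities, all at least $\frac12$.

Second, with exactly $n\ge3$ voters the loss is largest at $m=n-2$, for every $p$. The worst case over $p$ does not vanish in large electorates: it converges to about $0.027$.

Third, capped delegation is never worse for the ex-ante majority than free delegation. This proves Conjecture~1 of \cite{GMS} and extends both bounds to every cap.

Fourth, those authors conjecture that with a Poisson number of voters, $P(p,m)$ first decreases and then increases in $m$. We show that this fails for every Poisson mean and every $p\in(\frac12,1)$, because all large odd $m$ are strict local minima. The probability does eventually increase along even $m$ and along odd $m$ separately.

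\subsection{Application to Information Aggregation}

Suppose that one alternative is correct, and that each voter follows an independent signal which is right with probability $p>\frac12$. Delegators have no information. Delegation then counts some signals more than once, and our bounds limit the damage: the probability of a correct decision drops by less than five percentage points, however many agents delegate.

The worst case is very small. Take three voters and one delegator. If the voters split two to one, the dissenter receives the extra vote with probability $\frac13$ and then wins the tie with probability $\frac12$. Writing $\delta=2p-1$, we obtain
\begin{equation}\label{eq:three}
P(p)-P(p,1)=\frac{3p^2(1-p)-3p(1-p)^2}{6}=\frac{\delta-\delta^3}{8},
\qquad P(p)-\frac12=\frac{3\delta-\delta^3}{4}.
\end{equation}
The first quantity equals $\sqrt3/36$ at $\delta=1/\sqrt3$, and the ratio of the two tends to $\frac16$ as $\delta\to0$. Our main theorem says that no other electorate does worse in either respect.

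\section{Related Literature}

The closest work is \cite{GMS}. From it we take the model, the decomposition \eqref{eq:loss} below, and the resulting fact that neither free nor capped delegation helps the ex-ante majority. This fact is also an instance of the optimality of simple majority for equally competent voters, see \cite{NP} and \cite{SG}. Delegation with costly voting is analyzed by \cite{GMSb}; see also \cite{GMSc}.

\cite{GSS} extend the comparison to agents with unequal weights. They show that delegation helps the ex-ante majority if one voter is dominant, and that a single heavy delegator can cost it almost $1-p$. Hence our bounds need the assumption that each agent holds one vote. Both \cite{GMS} and \cite{GSS} show that with equal weights the loss vanishes in large electorates when $p$ is fixed. Neither gives a bound for equal weights that is uniform in the parameters, and we know of no earlier resolution of the two conjectures.

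Another line of work lets delegation depend on competence. \cite{KMP} and \cite{CM} obtain negative results for local delegation mechanisms, while \cite{Halpern} and \cite{Chatterjee} find conditions under which delegation performs well. \cite{Golz} study how to keep the largest voting weight small. In this literature, limits on weights mainly serve to obtain guarantees for large electorates. Our comparison of capped and free delegation holds at every size.

Capped delegation is the process of throwing balls into bins of bounded capacity, for which \cite{AKT} estimate the fraction of non-full bins. Our Lemma~\ref{lem:tail} compares a tail of this process with a binomial tail, in the spirit of the result of \cite{Hoeffding} for independent trials. Its proof uses the continuous-time embedding of urns, see \cite{AK}, and a monotonicity property modeled on \cite{Efron}. Efron's theorem assumes log-concave distributions, and capped Poisson variables need not be log-concave, so we prove the property directly.

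\section{Model}

A polity chooses between $A$ and $B$. There are $m$ delegators, and with probability $F(n)$ there are $n$ voters. Every agent holds one vote. Each voter independently prefers $A$ with probability $p$, where $\frac12<p<1$, and casts all votes she holds for her preferred alternative. The alternative with more votes wins, and a fair coin breaks ties. We consider three procedures:
\begin{itemize}
\item Conventional voting: Delegators abstain. The probability that $A$ wins is $P(p)$.
\item Free delegation: Each delegated vote goes to an independently and uniformly chosen voter. The probability that $A$ wins is $P(p,m)$.
\item Capped delegation: Delegated votes are assigned one at a time, each to a uniformly chosen voter among those who hold fewer than $c$ votes, own vote included. Votes that cannot be assigned are discarded. The probability that $A$ wins is $P_c(p,m)$.
\end{itemize}
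The third procedure is Algorithm~1 of \cite{GMS}. Their closed formula for capped delegation describes a different rule, which we cover in Section~\ref{sec:cap} as well.

Throughout, $k>l$ denote the sizes of the larger and the smaller party among the voters, with
\[
n=k+l,\qquad d=k-l.
\]
For given $n$, the symbol $\sum_d$ runs over all $0<d\le n$ with the parity of $n$. Let $U(k,l,m)$ be the probability that the smaller party wins under free delegation. With $X\sim Bin(m,l/n)$ the number of delegated votes it receives,
\begin{equation}\label{eq:U}
U(k,l,m)=\frac12\Pr\Big[X\ge\frac{m+d}{2}\Big]+\frac12\Pr\Big[X>\frac{m+d}{2}\Big].
\end{equation}
Note that $U(k,0,m)=0$. We write $U_c(k,l,m)$ for the same probability under the cap $c$.

Let $b_k=\binom nk p^k(1-p)^{n-k}$ be the probability that $k$ of $n$ voters prefer $A$. Parties of equal size win with equal probability under all three procedures. Pairing each other split with its mirror image gives
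\begin{equation}\label{eq:loss}
P(p)-P(p,m)=\sum_nF(n)L_n(p,m),\qquad L_n(p,m):=\sum_d(b_k-b_l)\,U(k,l,m),
\end{equation}
and
\begin{equation}\label{eq:adv}
P(p)-\frac12=\sum_nF(n)\,\frac12\sum_d(b_k-b_l).
\end{equation}
Equation \eqref{eq:loss} also holds with $P_c$ and $U_c$. All coefficients $b_k-b_l$ are positive.

\section{Results}

Table~\ref{tab:example} previews the results for five voters. Under free delegation, the winning probability moves up and down with the parity of $m$ and is lowest at $m=3$. Under the cap, it lies between the other two probabilities.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & $P(p)$ & $P(p,m)$ & $P_2(p,m)$\\ \hline
1 & 0.68256 & 0.65952 & 0.65952\\ \hline
2 & 0.68256 & 0.66413 & 0.67104\\ \hline
3 & 0.68256 & 0.65787 & 0.66528\\ \hline
4 & 0.68256 & 0.66162 & 0.68256\\ \hline
5 & 0.68256 & 0.65862 & 0.68256\\ \hline
\end{tabular}
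\caption{Winning probabilities of $A$ with exactly five voters and $p=0.6$.}
\label{tab:example}
\end{table}

\subsection{Free Delegation}

Our main result is the following:

\begin{theorem}\label{thm:main}
For any distribution $F$, any $m\ge1$ and any $p\in(\frac12,1)$,
\[
0\le P(p)-P(p,m)\le\min\Big\{\frac16\Big(P(p)-\frac12\Big),\ \frac{\sqrt3}{36}\Big\}.
\]
Neither $\frac16$ nor $\frac{\sqrt3}{36}$ can be replaced by a smaller constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The left inequality is due to \cite{GMS}.\footnote{They state it as a strict inequality. This requires a mild condition on $F$, since, for example, the loss is zero with at most two voters.} The right inequality says that the ex-ante minority can gain only a limited amount from delegation. A key step is to find the number of delegators that suits it best.

\begin{theorem}\label{thm:worst}
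Suppose that there are exactly $n\ge3$ voters and $p\in(\frac12,1)$. Then
\[
P(p,m)>P(p,n-2)\quad\text{for all }m\ne n-2.
\]
Moreover, $P(p,m+2)\le P(p,m)$ if $m\le n-3$, and $P(p,m+2)\ge P(p,m)$ if $m\ge n-2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Thus, delegation does most harm when just under half of all agents delegate. A few delegated votes can rarely overturn the lead of the larger party, while many delegated votes reproduce that lead. These two forces balance at the same $m$ for every split of the voters into two nonempty parties of unequal size. This is why $p$ plays no role.

\subsection{Capped Delegation}\label{sec:cap}

A cap can stop a lucky minority from collecting further votes. It can also redirect votes from the majority to the minority, so its overall effect is not evident. We show that the first effect prevails.

\begin{theorem}\label{thm:cap}
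For any distribution $F$, any integers $m,c\ge1$ and any $p\in(\frac12,1)$,
\[
P(p,m)\le P_c(p,m).
\]
The inequality is strict if $c\le m$ and $F(m+2)>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

This proves Conjecture~1 of \cite{GMS}. For a Poisson number of voters, the inequality is strict exactly when $c\le m$, since a larger cap never binds. As $P_c(p,m)\le P(p)$, the bounds of Theorem~\ref{thm:main} also hold for capped delegation. They remain optimal for each $c\ge2$, because such a cap does not affect example \eqref{eq:three}.

The closed formula in \cite{GMS} delegates freely and then truncates the totals of the two parties at $ck$ and $cl$. For this rule the conjecture holds outcome by outcome. If the larger party has at most $ck$ votes, only the smaller party can lose votes. If it has more, it keeps $ck>cl$ votes and wins.

\subsection{Asymptotic Behavior of Delegation}

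We first let the number of voters grow. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:large}
The loss from free delegation with exactly $n$ voters satisfies
\[
\lim_{n\to\infty}\ \sup_{p\in(1/2,1),\,m\ge1}L_n(p,m)=\max_{x\ge0}\Big[\Phi(x)-\Phi\Big(\frac{2x}{\sqrt5}\Big)\Big]\approx0.027.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Hence, size alone does not make delegation harmless. In close races, where $p-\frac12$ is of order $n^{-1/2}$, the loss can exceed half of $\sqrt3/36$ for arbitrarily large $n$.

Next, we let the number of delegators grow.

\begin{proposition}\label{prop:poisson}
Let $F$ be a Poisson distribution with any positive mean, and let $p\in(\frac12,1)$. There is an $m_0$, depending on $F$ and $p$, such that
\begin{enumerate}
\item[(i)] $P(p,m)<\min\{P(p,m-1),P(p,m+1)\}$ for all odd $m\ge m_0$;
\item[(ii)] $P(p,m)<P(p,m+2)$ for all $m\ge m_0$.
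\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Part (i) disproves the conjecture in the concluding section of \cite{GMS}, including its weaker form that $P(p,m)$ increases from some point on. For large $m$, almost all of the loss comes from electorates with a lead of one voter. Their size is odd, so the parity effect does not average out. Part (ii) is a corrected version of the weaker form.

\section{Heterogeneous Voters}

Now suppose that there are $n$ voters, and that voter $j$ prefers $A$ with probability $p_j$, independently of the others. Let $\mathbf p=(p_1,\dots,p_n)$. The three procedures are unchanged.

\begin{theorem}\label{thm:het}
For any $\mathbf p\in[\frac12,1]^n$ and any integers $m,c\ge1$,
\[
\frac12+\frac56\Big(P(\mathbf p)-\frac12\Big)\le P(\mathbf p,m)\le P_c(\mathbf p,m)\le P(\mathbf p).
\]
In particular, $P(\mathbf p)-P(\mathbf p,m)\le\frac1{12}$, with equality for $\mathbf p=(1,1,\frac12)$ and $m=1$.
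\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Heterogeneity therefore leaves the relative bound intact, and raises the largest absolute loss from $\sqrt3/36$ to $\frac1{12}$.

\section{Discussion and Conclusion}

With one vote per agent and independent, identically distributed preferences, uniformly random delegation costs the ex-ante majority at most a sixth of its advantage and less than five percentage points. A cap never adds to this cost. A community can weigh these figures against the benefits it expects from delegation without knowing the turnout or the value of $p$.

Two questions remain. We have compared each cap with free delegation, but have not shown that $P_c(p,m)$ is monotone in $c$. For a Poisson number of voters, we also do not know whether $P(p,m)$ has a single turning point along even $m$ and along odd $m$, as it does for a fixed number of voters.

\clearpage
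\appendix
\section{Proofs}\label{app}

The proof of Theorem~\ref{thm:main} rests on four lemmata. The first reduces the problem to $m=n-2$. The next two bound $U$ in that case, and the fourth bounds the coefficients $b_k-b_l$.

Fix $k>l\ge1$ and abbreviate $U_m=U(k,l,m)$. Let $\mu_j$ be the probability of a tie after $j$ freely delegated votes. It is zero unless $j\ge d$ and $j\equiv n\pmod 2$. In that case, with $s=d/n$,
\begin{equation}\label{eq:mu}
\mu_j=2^{-j}\binom{j}{\frac{j+d}2}(1-s^2)^{j/2}\Big(\frac{1-s}{1+s}\Big)^{d/2}.
\end{equation}

\begin{lemma}\label{lem:steps}
Let $k>l\ge1$. For $j\equiv n\pmod2$,
\begin{equation}\label{eq:steps}
U_j-U_{j-1}=\frac{d}{2j}\,\mu_j\quad(j\ge1),\qquad U_{j+1}-U_j=-\frac d{2n}\,\mu_j\quad(j\ge0).
\end{equation}
Furthermore, $U_{m+2}\ge U_m$ for $m\le n-3$, $U_{m+2}\le U_m$ for $m\ge n-2$, and $U_m<U_{n-2}$ for $m\ne n-2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
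Before the $j$-th delegated vote, the total number of votes is odd. This vote therefore changes the result only if it creates a tie. Given a tie, the smaller party has received $(j+d)/2$ of the $j$ votes, in uniformly random order. So the last vote went to it with probability $\frac{j+d}{2j}$, raising its chance by $\frac12$, and otherwise lowered its chance by $\frac12$. This gives the first identity. Vote $j+1$ matters only if it breaks a tie, and then it changes the chance of the smaller party from $\frac12$ to $\frac ln=\frac12-\frac d{2n}$. This gives the second identity.

Adding the identities, we get
\begin{equation}\label{eq:two}
U_{j+1}-U_{j-1}=\frac d2\Big(\frac1j-\frac1n\Big)\mu_j,\qquad
U_{j+2}-U_j=\frac d2\Big(\frac{\mu_{j+2}}{j+2}-\frac{\mu_j}n\Big).
\end{equation}
The first equation proves the claims on $U_{m+2}-U_m$ for $m\not\equiv n$. Consider the second. If $j<d$, then $j\le n-4$ and $\mu_j=0$. The difference is then non-negative, and positive if $j=n-4$. If $j\ge d$, then \eqref{eq:mu} gives
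\begin{equation}\label{eq:ratio}
\frac{\mu_{j+2}}{\mu_j}=\frac{(j+2)(j+1)}{(j+2)^2-d^2}\cdot\frac{n^2-d^2}{n^2}.
\end{equation}
With the even integer $a=n-2-j$, the difference $U_{j+2}-U_j$ thus has the sign of
\[
(j+1)(n^2-d^2)-n\big((j+2)^2-d^2\big)=n\big((a-1)n-a^2\big)+(a+1)d^2.
\]
For $a\le0$, this is at most $d^2-n^2<0$. For $a\ge2$, it is positive, since $n\ge a+2$ gives $(a-1)n-a^2\ge a-2\ge0$. This proves the claims for $m\equiv n$, and shows that $n-2$ is the unique maximizer among such $m$.

Finally, let $m\not\equiv n$. Either $m=0$ and $U_m=0<U_{n-2}$, or \eqref{eq:steps} gives $U_m\le U_{m-1}$, with strict inequality if $m-1=n-2$. In both cases $U_m<U_{n-2}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
For $k>l\ge1$ we have $U(k,l,n-1)\le\Phi(-d/\sigma)$, where $\sigma=\frac{n}{2\sqrt{n-1}}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By \eqref{eq:U}, $U(k,l,n-1)=\Pr[Bin(n-1,l/n)\ge k]=\Pr[V\le l/n]$, where $V$ is the $k$-th smallest of $n-1$ independent uniform variables on $[0,1]$. Its density is proportional to $v^{k-1}(1-v)^{l-1}$.

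We first check that $\Pr[V\le k/n]\le\frac12$, a known property of the beta distribution (see \cite{GM}). Under the substitution $2v-1=\tanh z$, the density becomes $g(z)\propto e^{dz}\cosh^{-n}z$, and $v=k/n$ corresponds to the point $z_0>0$ with $\tanh z_0=d/n$. For $t\ge0$,
\[
\frac{\partial}{\partial t}\log\frac{g(z_0+t)}{g(z_0-t)}=2d-\frac{2n\sinh2z_0}{\cosh2z_0+\cosh2t}\ge2d-2n\tanh z_0=0.
\]
Hence $g(z_0+t)\ge g(z_0-t)$, which proves the claim.

Now write $2V-1=\sin W$ with $|W|<\pi/2$, and let $\alpha=\arcsin(d/n)$. We have $U(k,l,n-1)=\Pr[W\le-\alpha]$ and $\Pr[W\le\alpha]\le\frac12$. The density of $W$ is
\[
f(w)\propto(1+\sin w)^{k-1/2}(1-\sin w)^{l-1/2}.
\]
For $-\pi/2<w\le\alpha$, concavity of the cosine gives
\[
\sin\alpha-\sin w\ge(\alpha-w)\,\frac{\cos w+\cos\alpha}2\ge(\alpha-w)\cos w\,\cos^2\frac\alpha2.
\]
Put $\kappa=(n-1)\cos^2(\alpha/2)$. Since $d\ge(n-1)\sin\alpha$, we obtain on this range
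\[
(\log f)'(w)=\frac{d-(n-1)\sin w}{\cos w}\ge\kappa(\alpha-w).
\]
So the ratio of $f$ to the normal density with mean $\alpha$ and variance $1/\kappa$ is non-decreasing on $(-\infty,\alpha]$. Conditioned on this half-line, $W$ is therefore stochastically larger than that normal variable under the same conditioning. It follows that
\[
\Pr[W\le-\alpha]\le\tfrac12\Pr[W\le-\alpha\mid W\le\alpha]\le\Phi(-2\alpha\sqrt\kappa).
\]
Finally, $\alpha\cos\frac\alpha2\ge2\sin\frac\alpha2\cos\frac\alpha2=\frac dn$, so $2\alpha\sqrt\kappa\ge d/\sigma$.
\end{proof}

For given $n\ge3$, define $U^*_d:=U(k,l,n-2)$. This is non-increasing in $d$, because for any fixed allocation of votes, moving a voter to the larger party cannot help the smaller one. By \eqref{eq:U}, $U_d^*=\Pr[X\ge k]+\frac12\Pr[X=k-1]$ with $X\sim Bin(n-2,l/n)$. Table~\ref{tab:small} lists the values we need.

\begin{table}[h!]
\centering
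\begin{tabular}{|c|l|l|}
\hline
$n$ & $d$ & $n^{n-2}\,U^*_d$\\ \hline
3 & $1$ & $1/2$\\ \hline
4 & $2$ & $1/2$\\ \hline
5 & $1,\ 3$ & $26,\ \ 1/2$\\ \hline
6 & $2,\ 4$ & $80,\ \ 1/2$\\ \hline
7 & $1,\ 3,\ 5$ & $4023,\ \ 232,\ \ 1/2$\\ \hline
9 & $1,\ 3,\ 5,\ 7$ & $1257344,\ \ 124659,\ \ 1696,\ \ 1/2$\\ \hline
\end{tabular}
\caption{Exact values for small electorates. In all cases $U^*_n=0$.}
\label{tab:small}
\end{table}

\begin{lemma}\label{lem:sum}
For $n\ge3$ we have $\Sigma_n:=\sum_d d\,U^*_d\le\frac{n+1}{24}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Table~\ref{tab:small} gives $\Sigma_3=\frac16$, $\Sigma_5=0.22$, $\Sigma_7<0.281$ and $\Sigma_9<0.343$, which settles these four cases. In general, \eqref{eq:steps} with $j=n-2$ and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:split}
\Sigma_n\le\sum_d d\,\Phi(-d/\sigma)+\frac1{2n}\sum_{d\le n-2}d^2\mu_{n-2},
\end{equation}
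where $\mu_{n-2}$ depends on $d$ through \eqref{eq:mu}.

We begin with the second sum. Since $1-s^2\le e^{-s^2}$ and $\frac{1-s}{1+s}\le e^{-2s}$,
\[
\mu_{n-2}\le2^{-(n-2)}\binom{n-2}{k-1}e^{-ad^2},\qquad a=\frac{n-2}{2n^2}+\frac1n=\frac{3n-2}{2n^2}.
\]
We have $d^2e^{-ad^2}\le\frac1{ea}$, and the binomial probabilities sum to at most $\frac12$ over $d>0$. The second term of \eqref{eq:split} is thus at most $\frac1{4nea}=\frac n{2e(3n-2)}$.

For the first sum, we use the classical Fourier computation behind Sheppard's correction. Let $Z$ be normal with mean $0$ and variance $\sigma^2$. Let $R$ be the integer nearest to $Z$ among those whose parity differs from that of $n$. For $d>0$ with $d\equiv n$, we have $\Pr[|R|>d]=2\Phi(-d/\sigma)$. As $(d+1)^2-(d-1)^2=4d$,
\begin{equation}\label{eq:round}
8\sum_d d\,\Phi(-d/\sigma)\le\begin{cases}E[R^2]&\text{if $n$ is odd},\\ E[R^2]-1&\text{if $n$ is even}.\end{cases}
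\end{equation}
The rounding error and its square have the Fourier series
\[
Z-R=-\frac2\pi\sum_{r\ge1}(-1)^{nr}\frac{\sin\pi rZ}{r},\qquad
(Z-R)^2=\frac13+\frac4{\pi^2}\sum_{r\ge1}(-1)^{nr}\frac{\cos\pi rZ}{r^2},
\]
whose partial sums are uniformly bounded. Using $E[\cos tZ]=e^{-t^2\sigma^2/2}$ and $E[Z\sin tZ]=t\sigma^2e^{-t^2\sigma^2/2}$, we obtain
\[
E[R^2]=\sigma^2+\frac13+\sum_{r\ge1}(-1)^{nr}\Big(4\sigma^2+\frac4{\pi^2r^2}\Big)e^{-\pi^2r^2\sigma^2/2}.
\]
Note that $4\sigma^2=n+1+\frac1{n-1}$.

If $n\ge11$ is odd, the series alternates, starts with a negative term and has decreasing absolute values. So it is negative, and \eqref{eq:split} and \eqref{eq:round} give
\[
\Sigma_n\le\frac{n+1.1}{32}+\frac1{24}+\frac{11}{62e}<\frac n{32}+\frac1{24}+0.1<\frac{n+1}{24}.
\]
If $n\ge4$ is even, then $\sigma^2\ge1$, and the series is at most $\sum_r5\sigma^2e^{-4r\sigma^2}\le\sum_r5e^{-4r}<\frac16$. So $E[R^2]-1\le\sigma^2-\frac12$, and
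\[
\Sigma_n\le\frac{n+4/3}{32}-\frac1{16}+\frac1{5e}<\frac n{32}+\frac1{24}+0.012<\frac{n+1}{24}.
\]
This covers all $n\ge3$.
\end{proof}

Define $\theta>0$ by $p/(1-p)=e^{2\theta}$. Then $\delta=2p-1=\tanh\theta$ and
\begin{equation}\label{eq:sinh}
b_k-b_l=2^{1-n}\binom nk\frac{\sinh d\theta}{\cosh^n\theta}.
\end{equation}

\begin{lemma}\label{lem:coef}
For $n\ge8$ and $k>l\ge1$ we have
$\displaystyle\Big(\frac{b_k-b_l}d\Big)^2\le\frac8{\pi e\,n(n-2/3)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
By \cite{Robbins}, $j!=\sqrt{2\pi j}\,(j/e)^je^{r_j}$ with $\frac1{12j+1}<r_j<\frac1{12j}$. Hence
\begin{equation}\label{eq:stirling}
\binom nk\le C\,\frac{n^n}{k^kl^l},\qquad C^2=\frac n{2\pi kl}=\frac{2n}{\pi(n^2-d^2)}.
\end{equation}

Suppose first that $d^2\ge n$. As $d^2\le(n-2)^2\le n^2-n$, we have $d^2(n^2-d^2)\ge n(n^2-n)$. The probability $b_k$ is largest at $p=k/n$, so $b_k\le C$. The left side of the claim is thus at most $C^2/d^2\le\frac2{\pi n(n-1)}$, which is less than the right side.

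Suppose next that $x:=d^2/n<1$. The factorization of Chebyshev polynomials gives
\[
\Big(\frac{\sinh d\theta}{d\sinh\theta}\Big)^2=\prod_{r=1}^{d-1}\Big(1+\frac{\sinh^2\theta}{\sin^2(\pi r/d)}\Big).
\]
Comparing the coefficients of $\theta^2$ shows that $\sum_r\sin^{-2}(\pi r/d)=(d^2-1)/3$. We apply Bernoulli's inequality, $1+ty\le(1+y)^t$ for $t\ge1$ and $y\ge0$, to each factor and obtain
\[
\sinh d\theta\le d\,\sinh\theta\,(\cosh\theta)^{(d^2-1)/3}.
\]
With $\nu=n-\frac23-\frac{d^2}3>0$, it follows that
\[
\frac{\sinh d\theta}{d\cosh^n\theta}\le\delta(1-\delta^2)^{\nu/2}\le\delta e^{-\nu\delta^2/2}\le\frac1{\sqrt{e\nu}}.
\]
Moreover, \eqref{eq:stirling} and $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$ give $2^{-n}\binom nk\le Ce^{-x/2}$. By \eqref{eq:sinh},
\[
\Big(\frac{b_k-b_l}d\Big)^2\le\frac{4C^2e^{-x}}{e\nu}=\frac8{\pi e\,n(n-2/3)}\cdot\frac{e^{-x}}{\big(1-\frac xn\big)\big(1-\frac{nx}{3n-2}\big)}.
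\]
For $n\ge8$, the last denominator is at least $1-(\frac18+\frac4{11})x\ge1-\frac x2$. Since $e^{-x}\le1-\frac x2$ on $[0,1]$, the claim follows.
\end{proof}

We can now prove the two theorems on free delegation.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is non-negative by \eqref{eq:loss}, and example \eqref{eq:three} shows that the constants cannot be lowered. By \eqref{eq:loss} and \eqref{eq:adv}, it suffices to prove the upper bounds for each fixed $n$. For $n\le2$, the loss is zero. For $n\ge3$, Lemma~\ref{lem:steps} gives
\[
L_n(p,m)\le L_n^*:=\sum_d(b_k-b_l)U^*_d.
\]

We first prove the relative bound. Put $w_d=d\binom nk$ and $k_0=\lfloor n/2\rfloor+1$. Since $w_d=k\binom nk-(k+1)\binom n{k+1}$, we have $\sum_dw_d=k_0\binom n{k_0}$. As $\binom nk\le\binom n{k_0}$ and $k_0\ge\frac{n+1}2$, Lemma~\ref{lem:sum} yields
\[
\frac{\sum_dw_dU^*_d}{\sum_dw_d}\le\frac{\Sigma_n}{k_0}\le\frac1{12}.
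\]
By \eqref{eq:sinh}, the ratio $(b_k-b_l)/w_d$ is proportional to $\sinh(d\theta)/d$, which increases in $d$. Since $U_d^*$ is non-increasing, Chebyshev's sum inequality with weights $w_d$ gives
\begin{equation}\label{eq:cheb}
L_n^*\le\frac{\sum_dw_dU^*_d}{\sum_dw_d}\sum_d(b_k-b_l)\le\frac16\cdot\frac12\sum_d(b_k-b_l).
\end{equation}
In view of \eqref{eq:adv}, this is the relative bound.

We turn to the absolute bound, noting that $\sqrt3/36>0.048$. For $n\ge8$, Lemmata~\ref{lem:sum} and~\ref{lem:coef} give
\[
L_n^*\le\frac{n+1}{24}\sqrt{\frac8{\pi e\,n(n-2/3)}}.
\]
The right side decreases in $n$ and is below $0.0475$ at $n=8$. For $n=3$, the maximum of $(\delta-\delta^3)/8$ in \eqref{eq:three} is $\sqrt3/36$. For the remaining $n$, we use Table~\ref{tab:small}, the monotonicity of $U_d^*$, and $\sum_d(b_k-b_l)\le1$:
\begin{itemize}
\item For $n=4$, we have $L_4^*\le\frac1{32}$.
\item For $n=5$, the coefficient $b_3-b_2=\frac58\delta(1-\delta^2)^2$ is largest at $\delta^2=\frac15$, where it is below $0.18$. So $L_5^*\le0.18\cdot0.208+0.004<0.042$.
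\item For $n=6$, we have $b_4\le15(\frac23)^4(\frac13)^2<\frac13$. So $L_6^*\le\frac13\cdot\frac5{81}+\frac1{2592}<0.021$.
\item For $n=7$, the coefficient $b_4-b_3=\frac{35}{64}\delta(1-\delta^2)^3$ is largest at $\delta^2=\frac17$, where it is below $0.131$. So $L_7^*\le0.131\cdot0.24+0.014<0.046$.
\end{itemize}
Hence $L_n^*\le\sqrt3/36$ for all $n\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
By \eqref{eq:loss}, the loss is a combination of the terms $U(k,l,m)$ with $k>l\ge1$, with positive coefficients that do not depend on $m$. There is at least one such term, as $n\ge3$. We apply Lemma~\ref{lem:steps} to each of them.
\end{proof}

For Theorem~\ref{thm:cap}, we need two further lemmata. Fix an integer $h\ge1$ and real numbers $\tau,t>0$. Let $\xi_1,\xi_2,\dots$ be Poisson with mean $\tau$ and $\eta_1,\eta_2,\dots$ be Poisson with mean $t$, all independent. For integers $r\ge1$ and $y\ge0$, define
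\begin{gather*}
Y_r=\sum_{i=1}^r\big(\min\{\xi_i,h\}+\eta_i\big),\qquad J_r=\#\{i\le r:\xi_i\ge h\},\\
\rho_r(y)=E[J_r/r\mid Y_r=y].
\end{gather*}

\begin{lemma}\label{lem:full}
$\rho_r(y)$ is non-decreasing in $y$ and non-increasing in $r$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Call a probability mass function $g$ on the integers log-concave if its support is an interval and $g(y)^2\ge g(y-1)g(y+1)$ for all $y$. This property is preserved under convolution, see \cite{KG}. It holds for point masses, for Poisson distributions, and for the distribution $\gamma$ of $\xi_1$ given $\xi_1<h$.

Let $f_j$ be the mass function of $Y_r$ given $J_r=j$. It is that of $jh$, plus $r-j$ independent draws from $\gamma$, plus a Poisson variable with mean $rt$. For $j<r$, let $g$ be the mass function obtained by omitting one of the draws from $\gamma$. Then $g$ is log-concave, and
\[
f_j(y)=\sum_{a=0}^{h-1}\gamma(a)g(y-a),\qquad f_{j+1}(y)=g(y-h).
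\]
For $y<y'$ and $a<h$, log-concavity gives $g(y-h)g(y'-a)\le g(y'-h)g(y-a)$. Averaging over $a$, we get $f_{j+1}(y)f_j(y')\le f_{j+1}(y')f_j(y)$. Also, $f_j(y)>0$ exactly when $y\ge jh$. By Bayes' rule, the distribution of $J_r$ given $Y_r=y'$ therefore dominates the one given $Y_r=y$ in the likelihood ratio order. Hence $\rho_r(y)\le\rho_r(y')$.

Next, $Y_{r+1}-Y_r$ is non-negative and independent of $(J_r,Y_r)$. By exchangeability and the first part,
\[
\rho_{r+1}(y)=E[J_r/r\mid Y_{r+1}=y]=E[\rho_r(Y_r)\mid Y_{r+1}=y]\le\rho_r(y),
\]
as claimed.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $k>l\ge1$ and $1\le m\le n(c-1)$. Let $X_c$ be the number of delegated votes that the smaller party receives under the cap $c$. For every integer $x>m/2$,
\[
\Pr[X_c\ge x]\le\Pr[Bin(m,l/n)\ge x].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may assume $x\le m$. Put $h=c-1\ge1$. Give each voter an independent Poisson clock of rate one. Whenever her clock rings, she receives a vote, unless she has already received $h$, in which case we call her full. The first $m$ votes are then allocated as under capped delegation. The time $T$ of the $m$-th vote has finite mean.

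The idea is to lift the cap at time $\tau$ and to track the effect of postponing $\tau$. Suppose that the smaller and the larger party have received $u$ and $v$ votes, with $u+v\le m$. If the remaining votes are delegated freely, the smaller party ends with at least $x$ delegated votes with probability
\[
\psi(u,v)=\Pr[u+Bin(m-u-v,l/n)\ge x].
\]
For $u+v<m$, put
\[
\Delta(u,v)=\psi(u+1,v)-\psi(u,v+1)=\Pr[Bin(m-1-u-v,l/n)=x-1-u],
\]
and put $\Delta(u,v)=0$ for $u+v\ge m$. Writing $Poi(\lambda)$ for a Poisson variable with mean $\lambda$, we have for all $u,v\ge0$
\begin{equation}\label{eq:delta}
\Delta(u,v)=n\int_0^\infty\Pr[u+Poi(lt)=x-1]\,\Pr[v+Poi(kt)=m-x]\,dt.
\end{equation}
Indeed, let $a=x-1-u$ and $a'=m-x-v$. Both sides equal $\binom{a+a'}al^ak^{a'}n^{-a-a'}$ if $a,a'\ge0$, and vanish otherwise.

Let $u_\tau,v_\tau$ be the votes received by the two parties up to time $\tau$, and let $I_\tau,I'_\tau$ be their numbers of full voters. For $u+v<m$, we have $\psi(u,v)=\frac ln\psi(u+1,v)+\frac kn\psi(u,v+1)$. So before time $T$, the process $\psi(u_\tau,v_\tau)$ jumps by $\frac kn\Delta$ at rate $l-I_\tau$ and by $-\frac ln\Delta$ at rate $k-I'_\tau$. Dynkin's formula for finite Markov chains gives
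\begin{align*}
\Pr[X_c\ge x]-\Pr[Bin(m,l/n)\ge x]&=E[\psi(u_T,v_T)]-\psi(0,0)\\
&=\frac{kl}n\,E\int_0^\infty\Big(\frac{I'_\tau}k-\frac{I_\tau}l\Big)\Delta(u_\tau,v_\tau)\,d\tau.
\end{align*}
The integrand is bounded and vanishes for $\tau\ge T$, so we may insert \eqref{eq:delta} and apply Fubini's theorem. At time $\tau$, the numbers of votes received by the voters are independent copies of $\min\{Poi(\tau),h\}$. In particular, the two parties are independent. In the notation of Lemma~\ref{lem:full}, the last expression thus equals
\[
kl\int_0^\infty\!\!\int_0^\infty\Pr[Y_l=x-1]\,\Pr[Y_k=m-x]\,\big(\rho_k(m-x)-\rho_l(x-1)\big)\,dt\,d\tau.
\]
Since $k>l$ and $m-x\le x-1$, Lemma~\ref{lem:full} shows that the integrand is non-positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
We claim that
\begin{equation}\label{eq:Uc}
U_c(k,l,m)\le U(k,l,m)\quad\text{for all }k>l\ge0.
\end{equation}
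If $l=0$, the left side is zero. If $m>n(c-1)$, every voter ends with $c$ votes, and the left side is zero again. Otherwise no vote is discarded, so $U_c$ is given by \eqref{eq:U} with $X_c$ in place of $X$. As $(m+d)/2>m/2$, Lemma~\ref{lem:tail} applies to both terms of \eqref{eq:U}. This proves \eqref{eq:Uc}, and \eqref{eq:loss} gives $P(p,m)\le P_c(p,m)$.

For strictness, take $(k,l)=(m+1,1)$. Under free delegation, the lone voter ties if she receives all delegated votes, so $U>0$. Under a cap $c\le m$, she holds at most $m$ votes against at least $m+1$, so $U_c=0$. This split has positive weight in \eqref{eq:loss} if $F(m+2)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
By Theorem~\ref{thm:worst}, we may take $m=n-2$. Consider a sequence $p_n$ with $\sqrt n(2p_n-1)\to x<\infty$. Let $D$ be the lead of $A$ among the voters and $S$ its lead among the delegated votes. By the central limit theorem, $D/\sqrt n$ converges in distribution to a normal variable with mean $x$ and variance $1$.

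Given $D$, the variable $S$ is a sum of $n-2$ independent signs with mean $D/n$, and $D/n\to0$ in probability. By the Berry--Esseen theorem, applied conditionally on $D$, the variable $(S-(n-2)D/n)/\sqrt n$ is asymptotically standard normal and independent of $D/\sqrt n$. Hence $(D+S)/\sqrt n$ is asymptotically normal with mean $2x$ and variance $5$, and
\[
L_n(p_n,n-2)\to\Phi(x)-\Phi(2x/\sqrt5).
\]
Both winning probabilities are non-decreasing in $p$. So if $\sqrt n(2p_n-1)\to\infty$, both tend to one and the loss tends to zero. Every sequence has a subsequence of one of these two kinds, which proves the limit. The maximum is attained at $x^2=5\log\frac54$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
For a fixed Poisson distribution, both $\log F(N)$ and $\log\sum_{n>N}F(n)$ are asymptotic to $-N\log N$.

(i) Let $m$ be odd. By \eqref{eq:loss}, for either choice of sign,
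\begin{equation}\label{eq:diff}
P(p,m\pm1)-P(p,m)=\sum_nF(n)\sum_d(b_k-b_l)\big(U(k,l,m)-U(k,l,m\pm1)\big).
\end{equation}
By \eqref{eq:steps}, all terms with odd $n$ are non-negative. We show that one of them outweighs all terms with even $n$. Choose odd integers $N=N(m)$ with $N^3\log N\sim m$, and put $\Lambda=N\log N$. Then $m/N^2\sim\Lambda$, while $N$ and $\log m$ are $o(\Lambda)$.

Consider the term with $n=N$ and $d=1$. We have $F(N)=e^{-(1+o(1))\Lambda}$ and $b_k-b_l\ge(2p-1)(p(1-p))^N=e^{-o(\Lambda)}$. For large $m$, the last factor in \eqref{eq:diff} is at least $\mu_m/(2m)$ by \eqref{eq:steps}, and $\mu_m=e^{-(1/2+o(1))\Lambda}$ by \eqref{eq:mu}. So this term is at least $e^{-(3/2+o(1))\Lambda}$.

For even $n$, we have $d\ge2$. By \eqref{eq:steps} and \eqref{eq:mu},
\[
|U(k,l,m)-U(k,l,m\pm1)|\le\mu_{m\pm1}\le e^{-2(m-1)/n^2}.
\]
The terms with even $n$ thus add up, in absolute value, to at most $\sum_{n\ge1}F(n)e^{-2(m-1)/n^2}$. We split this sum into the ranges $n\le N$, $N<n\le\frac53N$ and $n>\frac53N$. They contribute at most
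\[
e^{-(2+o(1))\Lambda},\qquad e^{-(1+\frac{18}{25}+o(1))\Lambda},\qquad e^{-(\frac53+o(1))\Lambda},
\]
respectively. All three constants exceed $\frac32$, so \eqref{eq:diff} is positive for large odd $m$.

(ii) Expand $P(p,m+2)-P(p,m)$ in the same way. By Lemma~\ref{lem:steps}, the terms with $n\le m+2$ are non-negative. The others add up, in absolute value, to at most $\sum_{n>m}F(n)=e^{-(1+o(1))m\log m}$. For $(k,l)=(2,1)$ and odd $j$, we have $\mu_j\ge3^{-j}$, and $\mu_{j+2}\le\mu_j$ by \eqref{eq:ratio}. So \eqref{eq:two} gives
\[
U(2,1,m)-U(2,1,m+2)\ge\tfrac1{15}\,3^{-m-1}\quad\text{for }m\ge3.
\]
This term has a fixed positive coefficient and outweighs the negative terms for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
Let $b_k$ again be the probability that exactly $k$ voters prefer $A$. All three procedures treat voters symmetrically, so \eqref{eq:loss} and \eqref{eq:adv} remain valid. Lemmata~\ref{lem:steps} and~\ref{lem:sum} and inequality \eqref{eq:Uc} do not involve $\mathbf p$. The chain of inequalities therefore follows from \eqref{eq:Uc} and the argument for \eqref{eq:cheb}, once we show that $(b_k-b_l)/\big(d\binom nk\big)$ is non-negative and non-decreasing in $d$.

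We may generate preferences as follows. Voter $j$ is committed to $A$ with probability $2p_j-1$, and otherwise tosses a fair coin. Given $r$ committed voters, exactly $k$ voters prefer $A$ with probability
\[
2^{r-n}\binom{n-r}{k-r}=2^{r-n}\binom nk\binom kr\Big/\binom nr.
\]
Hence $b_k=\binom nkf(k)$ for all $0\le k\le n$, where $f(k)=\sum_ra_r\binom kr$ and all $a_r\ge0$. It follows that
\[
\frac{b_k-b_l}{d\binom nk}=\frac1d\sum_{i=l}^{k-1}\big(f(i+1)-f(i)\big).
\]
The sequence $f(i+1)-f(i)=\sum_{r\ge1}a_r\binom i{r-1}$ is non-negative and convex in $i$. The right side is its average over $d$ consecutive integers centered at $(n-1)/2$. By convexity, this average is non-decreasing in $d$, as required.

The bound $\frac1{12}$ follows from $P(\mathbf p)\le1$. For $\mathbf p=(1,1,\frac12)$, we have $P(\mathbf p)=1$, and the voters split two to one with probability $\frac12$. With one delegator, the loss is then $\frac12\cdot\frac16=\frac1{12}$.
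\end{proof}

\end{document}
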